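# A short proof of optimal testing for fermionic and bosonic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyer, O'Gorman, Parekh, Thompson and Zhao showed that five classes of pure Gaussian states can be tested, tolerantly, with $\Theta(1/\varepsilon^2)$ copies, whatever the number of modes. We give one short proof for all five classes. Let $p_m$ be the probability that $m$ copies of the input pass the natural symmetry test. One application of Cauchy–Schwarz shows that the rate $1-p_m/p_{m-1}$ grows by a factor of at most $1+O(1/m^2)$ when a copy is added. Hence a state that usually passes the two- or three-copy test has slowly decaying $p_m$, and the spectral radius formula then supplies a nearby Gaussian state. The proof needs no gradient flow and no decomposition into irreducible representations, and it improves their soundness constant for every class.

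## 1 Introduction

A property tester for a class $\mathcal C$ of pure states receives copies of an unknown state and must report whether that state is close to $\mathcal C$ or far from it. For product states [HM13] and stabilizer states [GNW21], the number of copies required does not depend on the size of the system. Iyer, O'Gorman, Parekh, Thompson and Zhao [IOP+26] proved the same for five more classes:

- **Fermionic Gaussian states**, and among them the **Slater determinants**.
- **Bosonic Gaussian states**, and among them the **zero-mean Gaussian states** and the **coherent states**.

Each test checks that two or three copies of the input are unchanged when the copies are mixed with one another. The difficulty is soundness: a state that usually passes must be close to the class. The existing proofs deform the input continuously into the class and control what happens along the path. We instead keep the input fixed and increase the number of copies.

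### 1.1 Main results

Throughout, $\operatorname{dist}$ denotes trace distance.

**Definition 1.1.** A *$t$-copy $(\varepsilon_1,\varepsilon_2,\delta)$-tester* for $\mathcal C$ is a measurement on $t$ copies of a pure state $\psi$. It must accept with probability at least $1-\delta$ if $\operatorname{dist}(\psi,\mathcal C)\le\varepsilon_1$, and with probability at most $\delta$ if $\operatorname{dist}(\psi,\mathcal C)\ge\varepsilon_2$.

The following is [IOP+26, Theorem 1.4], with explicit constants.

**Theorem 1.2 (Testing upper bounds).** *Let $\mathcal C$ be one of the five classes, on any number $n$ of modes. Take $k$ and $\alpha$ from Table 1 and put $\beta=\sqrt{k/\alpha}$. There is a $k$-copy measurement whose rejection probability $q(\psi)$ satisfies*
$$\alpha\operatorname{dist}(\psi,\mathcal C)^2\le q(\psi)\le k\operatorname{dist}(\psi,\mathcal C)^2\tag{1.1}$$
*for every pure state $\psi$ in Fock space. For $0\le\beta\varepsilon_1<\varepsilon_2<1$ and $0<\delta<1/2$, repeating this measurement gives a $t$-copy $(\varepsilon_1,\varepsilon_2,\delta)$-tester with*
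$$t=O\!\left(\frac{\log(1/\delta)}{(\varepsilon_2-\beta\varepsilon_1)^2}\right).$$

| Class | $k$ | $\alpha$ | $\alpha$ in [IOP+26] |
|---|---|---|---|
| Fermionic Gaussian | 2 | $1/4$ | $1/8$ |
| Slater determinant | 2 | $1/3$ | $1/6$ |
| Bosonic Gaussian | 3 | $2/9$ | $2/135$ |
| Zero-mean bosonic Gaussian | 2 | $1/4$ | $1/8$ |
| Coherent | 2 | $1/2$ | $1/4$ |

*Table 1: Copies per round and soundness constants.*

Nothing is assumed about the parity, particle number or energy of $\psi$. We also reprove the matching lower bound, in the parameter range treated in [IOP+26, Section 9].

**Theorem 1.3 (Testing lower bounds).** *Let $\mathcal C$ be one of the five classes, with $n\ge4$ for fermions, and let $0\le\varepsilon_1<\varepsilon_2\le1/\sqrt2$. Every $t$-copy $(\varepsilon_1,\varepsilon_2,1/3)$-tester for $\mathcal C$ has $t\ge\frac1{72}(\varepsilon_2-\varepsilon_1)^{-2}$.*

### 1.2 Technical overview

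**Upper bounds.** The symmetry test makes sense on any number $m$ of copies. Let $p_m$ be its acceptance probability. Then $r_m=1-p_m/p_{m-1}$ is the probability that $m$ copies fail, given that the first $m-1$ have passed. Values $m>k$ occur only in the analysis, which has three steps.

1. **Add a copy.** Cauchy–Schwarz gives $(1-\kappa_m)r_{m+1}\le r_m$, where $\kappa_m$ bounds a matrix element of the swap of two copies (Lemma 3.2).
2. **Read off the distance.** By Gelfand's formula, $\limsup_m p_m^{1/m}\le1-\operatorname{dist}(\psi,\mathcal C)^2$ (Lemma 3.3). Together with step 1, this gives soundness with $\alpha=\prod_{m\ge k}(1-\kappa_m)$.
3. **Bound the swap.** A fourth moment of a random unit vector gives $\kappa_m=O(1/m^2)$, and the product telescopes (Proposition 4.4). For coherent states a direct calculation suffices.

**Lower bounds.** A close state and a far state can be placed a short distance apart on one great circle, and a tester has to tell them apart.

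### 1.3 Related work

**Earlier soundness proofs.** Mode-independent soundness was obtained in four concurrent papers. In [IOP+26], in Yaghubi Rad et al. [YPH+26], and in Briët, Castro-Silva, Walter and Witteveen [BCWW26], a spectral gap yields a Łojasiewicz inequality. One then constructs a gradient flow, proves that it converges, and bounds its length. The gap has to exceed a numerical threshold, which leads [IOP+26] to use seven registers for general bosonic Gaussian states. The streamlined treatment in [BCWW26] identifies the basic gap with that of Kac's walk, and reaches general bosonic states through a separate reduction with a four-copy test. West and Larocca [WL26] handle the two fermionic classes by combining a local estimate with a path built one mode at a time.

The case $m=2$ of our identity (3.3) is the second-moment computation in the gradient-flow proofs, where the slack in Cauchy–Schwarz is, up to a constant, the squared gradient. The new step is to discard that slack and iterate in $m$. This removes both the flow and the threshold. It requires a swap bound for every $m$, but a single calculation covers all $m$.

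**The tests.** The measurements are not new. The fermionic criterion is due to Bravyi [Bra05], and the bosonic rotation tests were studied by Girardi et al. [GWM+25]. We use the measurements that are implemented efficiently in [IOP+26]. The one difference is that our Slater test also compares the particle numbers of the two copies, as in [YPH+26].

**Borrowed techniques.** The triangularity argument of Lemma 4.3 comes from the analysis of Kac's walk by Carlen, Carvalho and Loss [CCL03], as does the idea of an induction that loses a telescoping product. The moment estimate for general bosonic states, the reflection in Lemma 4.2, and the great-circle argument appear in [IOP+26, Sections 6 and 9]. All three are proved again here. Lemma 3.3 adapts the description of characters of the algebra of a subproduct system [SS09, DRS11]. For product states, recovering the best overlap from many copies is studied in [WRG+26].

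## 2 Preliminaries

**Notation.** States are unit vectors, and inner products are antilinear in the first argument. Thus
$$\operatorname{dist}(\psi,\mathcal C)^2=1-\sup_{\phi\in\mathcal C}|\langle\phi,\psi\rangle|^2.$$
We write $\mathbf 1$ for an all-ones vector and $N$ for the particle number operator. For $x\in\mathcal H^{\otimes j}$, the map $T_x=I\otimes\langle x|$ contracts the last $j$ factors of a tensor against $x$. Its norm is at most $\|x\|$.

### 2.1 Fermions

The Fock space is $\bigwedge\mathbb C^n$, with annihilation operators $c_j$ and Majorana operators $\gamma_{2j-1}=c_j+c_j^\dagger$ and $\gamma_{2j}=-\mathrm i(c_j-c_j^\dagger)$. Gaussian unitaries rotate the $\gamma_\mu$ by elements of $\mathrm{SO}(2n)$. The Gaussian states are the images of occupation basis states under these unitaries, so they have definite parity. The Slater determinants are the Gaussian states of definite particle number. Put
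$$\Lambda=\sum_{\mu=1}^{2n}\gamma_\mu\otimes\gamma_\mu=2\sum_{j=1}^n\big(c_j\otimes c_j^\dagger+c_j^\dagger\otimes c_j\big).$$

**Fact 2.1 ([Bra05]).** *A state $\phi$ is Gaussian if and only if $\Lambda\phi^{\otimes2}=0$.*

*Proof.* The quantity $\|\Lambda\phi^{\otimes2}\|^2=\sum_{\mu,\nu}\langle\gamma_\mu\gamma_\nu\rangle_\phi^2$ is invariant under Gaussian unitaries. Some such unitary brings the real antisymmetric matrix $\frac{\mathrm i}2\langle[\gamma_\mu,\gamma_\nu]\rangle_\phi$ to $2\times2$ block-diagonal form, which it already has for a basis state. In that form the sum equals $2\sum_j\big(1-\langle1-2c_j^\dagger c_j\rangle^2\big)$. This vanishes exactly for occupation basis states. ∎

### 2.2 Bosons

We use the standard Bargmann representation [Fol89, Chapters 1 and 4]. A vector in Fock space is an entire function on $\mathbb C^n$, and the creation operators multiply by the coordinates. The Gaussian states are exactly the unit vectors of the form
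$$\phi(z)=C\exp\!\big(\tfrac12z^{\mathsf T}Zz+\mu^{\mathsf T}z\big),\qquad Z=Z^{\mathsf T}.\tag{2.1}$$
Such a state has zero mean when $\mu=0$ and is coherent when $Z=0$.

### 2.3 Spectral radius

**Fact 2.2 (Gelfand; see [Rud91, Chapters 10 and 11]).** *Let $T$ be an element of a commutative unital complex Banach algebra. There is a multiplicative linear functional $\chi$ of norm one with $|\chi(T)|=\lim_m\|T^m\|^{1/m}$.*

### 2.4 Statistics

**Lemma 2.3.** *Let $0\le q_1<q_2<1$. Given $L\ge2\ln(1/\delta)/(\sqrt{q_2}-\sqrt{q_1})^2$ independent Bernoulli samples of mean $q$, one can distinguish $q\le q_1$ from $q\ge q_2$ with error at most $\delta$.*

*Proof.* The likelihood ratio test between $q_1$ and $q_2$ is a threshold on the number of ones, so its errors are largest at $q=q_1$ and $q=q_2$. Since $\min(a,b)\le\sqrt{ab}$, these two errors sum to at most
$$\Big(\sqrt{q_1q_2}+\sqrt{(1-q_1)(1-q_2)}\Big)^L\le\Big(1-\tfrac12(\sqrt{q_2}-\sqrt{q_1})^2\Big)^L\le\delta.\qquad∎$$

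## 3 The central framework: Soundness from swap bounds

In this section $\mathcal H$ is any Hilbert space.

**Definition 3.1.** A *tower* is a sequence of closed subspaces $V_m\subseteq\operatorname{Sym}^m(\mathcal H)$, $m\ge1$, such that $V_{m+1}\subseteq V_m\otimes V_1$. Let $P_m$ be the projector onto $V_m$. The tower has *swap bound* $\kappa_m\in[0,1)$ at level $m$ if
$$\langle w,Sw\rangle\le(1-\kappa_m)\|P_{m+1}w\|^2+\kappa_m\|w\|^2\qquad\text{for all }w\in V_m\otimes V_1,\tag{3.1}$$
where $S$ swaps the last two tensor factors.

Fix a tower and a state $\psi$, and put
$$v_m=P_m\psi^{\otimes m},\qquad p_m=\|v_m\|^2,\qquad r_m=1-\frac{p_m}{p_{m-1}}\quad(\text{when }p_{m-1}>0).$$
The inclusion $V_{m+1}\subseteq V_m\otimes V_1$ gives
$$v_{m+1}=P_{m+1}(v_m\otimes v_1).\tag{3.2}$$
In particular $1\ge p_1\ge p_2\ge\cdots$.

### 3.1 Adding one copy

**Lemma 3.2.** *If (3.1) holds at level $m\ge2$ and $p_m>0$, then $(1-\kappa_m)\,r_{m+1}\le r_m$.*

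*Proof.* Let $w=v_m\otimes v_1$ and $u=T_{v_1}v_m$. Then
$$\langle w,Sw\rangle=\|u\|^2.\tag{3.3}$$
Indeed, if $v_m=\sum_ie_i\otimes y_i$ with $e_i$ orthonormal in $\mathcal H^{\otimes(m-1)}$, both sides equal $\sum_i|\langle v_1,y_i\rangle|^2$.

By (3.2), $p_m=\langle v_{m-1}\otimes v_1,v_m\rangle=\langle v_{m-1},u\rangle$. Cauchy–Schwarz and (3.1) therefore give
$$\frac{p_m^2}{p_{m-1}}\le\|u\|^2=\langle w,Sw\rangle\le(1-\kappa_m)p_{m+1}+\kappa_mp_m.$$
Divide by $p_m$ and subtract from $1$. ∎

### 3.2 Slow decay implies soundness

**Lemma 3.3.** *There is a vector $\phi\in\mathcal H$ with $\|\phi\|\le1$ such that $\phi^{\otimes j}\in V_j$ for all $j$ and*
$$|\langle\psi,\phi\rangle|^2\ge\limsup_m p_m^{1/m}.$$

*Proof.* Put $V_0=\mathbb C$. For $j\le m$ we have $V_m\subseteq V_{m-j}\otimes\mathcal H^{\otimes j}$. So for $x\in\mathcal H^{\otimes j}$, the contraction $T_x$ acts on $\bigoplus_{m\ge0}V_m$, where we set it to zero on the summands with $m<j$. These operators satisfy $T_xT_y=T_{x\otimes y}$, and they commute because the tensors in $V_m$ are symmetric. Symmetry also gives $V_m\subseteq\mathcal H^{\otimes(m-j)}\otimes V_j$, so $T_x=0$ whenever $x\perp V_j$.

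Since $T_\psi^mv_m=p_m\in V_0$, we have $\|T_\psi^m\|^2\ge p_m$. Apply Fact 2.2 to $T_\psi$ in the closed unital algebra generated by all the $T_x$. It gives a functional $\chi$ with $|\chi(T_\psi)|^2\ge\limsup_mp_m^{1/m}$.

On $\mathcal H$, the map $x\mapsto\chi(T_x)$ is antilinear of norm at most one, so it equals $\langle x,\phi\rangle$ for some $\phi$ with $\|\phi\|\le1$. By multiplicativity and continuity, $\chi(T_x)=\langle x,\phi^{\otimes j}\rangle$ for every $x\in\mathcal H^{\otimes j}$. This vanishes for $x\perp V_j$, so $\phi^{\otimes j}\in V_j$. ∎

**Theorem 3.4 (Soundness from swap bounds).** *Let $k\ge2$. Suppose a tower has swap bounds $\kappa_m$ for all $m\ge k$, and that $\alpha=\prod_{m\ge k}(1-\kappa_m)>0$. Let $\mathcal C$ be a nonempty class containing every state $\phi$ that satisfies $\phi^{\otimes m}\in V_m$ for all $m$. Then, with $\varepsilon=\operatorname{dist}(\psi,\mathcal C)$,*
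$$p_k\le(1-\alpha\varepsilon^2)\,p_{k-1}.$$

*Proof.* We may assume that $p_k>0$ and $r_k<\alpha$, since otherwise the claim is immediate. By induction, Lemma 3.2 shows that for all $m\ge k$,
$$r_m\le\frac{r_k}{\prod_{j=k}^{m-1}(1-\kappa_j)}\le\frac{r_k}{\alpha}<1,$$
and in particular $p_m>0$. Hence $\limsup_mp_m^{1/m}\ge1-r_k/\alpha>0$. The vector $\phi$ of Lemma 3.3 is therefore nonzero, and $\phi/\|\phi\|\in\mathcal C$. It follows that $1-\varepsilon^2\ge1-r_k/\alpha$, that is, $r_k\ge\alpha\varepsilon^2$. ∎

## 4 Testing the five classes

From now on $\mathcal H$ is the fermionic or bosonic Fock space over $\mathbb C^n$. Identify $\mathcal H^{\otimes m}$ with the Fock space over $\mathbb C^m\otimes\mathbb C^n$, ordering fermionic modes by copy. A matrix $g\in\mathrm U(m)$ mixes the copies through the second quantization $\Gamma(g)$ of $g\otimes I$.

For $G_m$ and $\eta$ as in Table 2, define
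$$U(g)=\det(g)^{-\eta}\,\Gamma(g),\qquad V_m=\{v\in\mathcal H^{\otimes m}:U(g)v=v\text{ for all }g\in G_m\}.$$
We add a superscript $\eta$ when it matters.

| Class | $G_m$ | $\eta$ | $\kappa_m$ | $\alpha_m$ |
|---|---|---|---|---|
| Fermionic Gaussian | $\mathrm O(m)$ | $0,1$ | $\frac3{m(m+2)}$ | $\frac{m-1}{m+2}$ |
| Slater determinant | $\mathrm U(m)$ | $0,\dots,n$ | $\frac2{m(m+1)}$ | $\frac{m-1}{m+1}$ |
| Bosonic Gaussian | $\{g\in\mathrm O(m):g\mathbf 1=\mathbf 1\}$ | $0$ | $\frac{3m+2}{m^3}$ | $\frac{(m-1)(m-2)}{m^2}$ |
| Zero-mean bosonic Gaussian | $\mathrm O(m)$ | $0$ | $\frac3{m(m+2)}$ | $\frac{m-1}{m+2}$ |
| Coherent | $\{g\in\mathrm U(m):g\mathbf 1=\mathbf 1\}$ | $0$ | $\frac1{m^2}$ | $\frac{m-1}m$ |

*Table 2: Symmetry groups and swap bounds.*

In each row $1-\kappa_m=\alpha_m/\alpha_{m+1}$ for $m\ge k$, and $\alpha_m\to1$. So $\prod_{m\ge k}(1-\kappa_m)=\alpha_k$, which is the constant $\alpha$ of Table 1.

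The space $V_1$ is the sector $N\equiv\eta\pmod2$ when $G_m=\mathrm O(m)$, the sector $N=\eta$ when $G_m=\mathrm U(m)$, and all of $\mathcal H$ in the other two cases. Different values of $\eta$ give orthogonal sectors.

**Lemma 4.1.** *The spaces $V_m$ form a tower. On $V_1^{\otimes m}$, an adjacent transposition $\sigma\in G_m$ acts through $U$ as the swap of the corresponding factors.*

*Proof.* We have $G_m\oplus G_1\subseteq G_{m+1}$ and $U(g\oplus h)=U(g)\otimes U(h)$. Hence $V_{m+1}\subseteq V_m\otimes V_1$, and so $V_m\subseteq V_1^{\otimes m}$. For bosons, $\Gamma(\sigma)$ is the swap. For fermions, exchanging two factors of parity $\eta$ also produces the sign $(-1)^\eta$, which $\det(\sigma)^{-\eta}$ cancels. Thus $V_m\subseteq\operatorname{Sym}^m(\mathcal H)$. ∎

### 4.1 Perfect completeness and its converse

**Lemma 4.2.** *If $\phi\in\mathcal C$, then $\phi^{\otimes k}\in V_k^\eta$ for some $\eta$. Conversely, if a state $\phi$ satisfies $\phi^{\otimes m}\in V_m^\eta$ for some $\eta$ and all $m$, then $\phi\in\mathcal C$.*

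*Proof. Fermions.* The annihilation operators of the two copies are $c_{1,j}=c_j\otimes I$ and $c_{2,j}=(-1)^N\otimes c_j$. The action of $\mathrm{SO}(2)$ is generated by
$$\sum_j\big(c_{2,j}^\dagger c_{1,j}-c_{1,j}^\dagger c_{2,j}\big)=\tfrac12\big((-1)^N\otimes I\big)\Lambda.$$
For both classes, $G_2$ is generated by $\mathrm{SO}(2)$ and $G_1\oplus G_1$. By Fact 2.1, $\phi^{\otimes2}\in V_2^\eta$ if and only if $\phi$ is Gaussian and lies in $V_1^\eta$. This proves both statements.

*Bosons.* Here $\phi^{\otimes m}$ is the function $\phi(z_1)\cdots\phi(z_m)$ of $z_1,\dots,z_m\in\mathbb C^n$, and $\Gamma(g)$ substitutes $\sum_bg_{ba}z_b$ for $z_a$. The sum $\sum_az_a^{\mathsf T}Zz_a$ is invariant if $g\in\mathrm O(m)$, and $\sum_a\mu^{\mathsf T}z_a$ is invariant if $g\mathbf 1=\mathbf 1$. With (2.1), this proves the first statement.

For the converse, note that $\frac23\mathbf 1\mathbf 1^{\mathsf T}-I$ lies in $G_3$ for all three classes. Choose $z_0$ with $\phi(z_0)\ne0$, and put $h(z)=\log\big(\phi(z_0+z)/\phi(z_0)\big)$ for small $z$. Invariance, evaluated at $(z_0+z,z_0,z_0)$, reads
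$$h(z)=h(-z/3)+2h(2z/3).$$
For $\ell\ge3$ we have $|(-1/3)^\ell+2(2/3)^\ell|<1$, so $h$ has no Taylor terms of degree $\ell$. By analytic continuation, $\phi$ has the form (2.1).

In the zero-mean case $\phi\in V_1$ is even, so $\mu=0$. In the coherent case, $G_2$ contains the matrix that fixes $(1,1)$ and multiplies $(1,-1)$ by $\mathrm i$. Hence $\phi(z)\phi(-z)=\phi(\mathrm iz)\phi(-\mathrm iz)$, which forces $Z=0$. ∎

### 4.2 Swap analysis

We need the classical eigenvalues of an averaging operator on the sphere, and include their derivation. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $d\ge2$ and $\tau\in(-1,1)$, and put $s=\sqrt{1-\tau^2}$. On $L^2$ of the unit sphere of $\mathbb K^d$, with the uniform probability measure, define
$$(Af)(y)=\mathbb E_u\,f(\tau y+su),$$
where $u$ is a uniform unit vector orthogonal to $y$. Let $\omega$ be the first coordinate of a uniform unit vector in $\mathbb K^{d-1}$.

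**Lemma 4.3.** *The orthogonal complement of the constants has an orthonormal basis of eigenvectors of $A$, with eigenvalues among*
$$\lambda_{a,b}=\mathbb E\big[(\tau+\mathrm is\omega)^a(\tau+\mathrm is\bar\omega)^b\big],\qquad a,b\ge0,\quad a+b\ge1.$$

*Proof.* For uniform $y$, the pair $(y,\tau y+su)$ is uniform among pairs of unit vectors with inner product $\tau$. This distribution is symmetric, so $A$ is a self-adjoint contraction.

Let $\mathcal P_\ell$ be the space of polynomial functions of $y,\bar y$ on the sphere of degree at most $\ell$. By polarization, it is spanned by the functions $\xi^a\bar\xi^b$ with $a+b\le\ell$, where $\xi=\langle v,y\rangle$ and $v$ ranges over unit vectors. Given $y$, the variable $\langle v,u\rangle$ is distributed as $\sqrt{1-|\xi|^2}\,\omega$. Thus
$$A(\xi^a\bar\xi^b)=\mathbb E\Big[\big(\tau\xi+s\sqrt{1-|\xi|^2}\,\omega\big)^a\big(\tau\bar\xi+s\sqrt{1-|\xi|^2}\,\bar\omega\big)^b\Big].$$
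Only the terms containing a power of $|\omega|^2$ survive the expectation, so the square roots disappear. The top-degree part is found by replacing $1-|\xi|^2$ with $-|\xi|^2$, and it equals $\lambda_{a,b}\,\xi^a\bar\xi^b$.

So $A$ preserves each $\mathcal P_\ell$, and its eigenvalues on $\mathcal P_\ell\ominus\mathcal P_{\ell-1}\cong\mathcal P_\ell/\mathcal P_{\ell-1}$ are among the $\lambda_{a,b}$ with $a+b=\ell$. Polynomials are dense in $L^2$, which completes the proof. ∎

**Proposition 4.4.** *For every $m\ge k$, each tower has the swap bound $\kappa_m$ listed in Table 2.*

*Proof.* The group $G_{m+1}$ is the full orthogonal or unitary group of a space $E$, which is either $\mathbb K^{m+1}$ or the hyperplane $\mathbf 1^\perp$ in it. Let $x$ be the normalized projection of the last coordinate vector onto $E$. Its stabilizer is $G_m\oplus1$. Let $\sigma$ transpose the last two coordinates, and put $d=\dim E$ and $\tau=\langle x,\sigma x\rangle$. Then
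$$(d,\tau)=(m+1,\,0)\ \text{ if }E=\mathbb K^{m+1},\qquad(d,\tau)=(m,\,-1/m)\ \text{ if }E=\mathbf 1^\perp.$$

Let $w\in V_m\otimes V_1$. The stabilizer of $x$ fixes $w$, so $W(gx)=U(g)w$ is a well-defined continuous function on the unit sphere of $E$. Its $L^2$ norm is $\|w\|$, and its mean is $\int U(g)w\,dg=P_{m+1}w$.

Every pair of unit vectors $y,z$ with $\langle y,z\rangle=\tau$ equals $(gx,g\sigma x)$ for some $g\in G_{m+1}$. For such a pair, Lemma 4.1 gives $\langle W(y),W(z)\rangle=\langle w,U(\sigma)w\rangle=\langle w,Sw\rangle$. Averaging over pairs,
$$\langle w,Sw\rangle=\langle W,AW\rangle_{L^2}.$$
Now $A$ fixes constants. Applying Lemma 4.3 to each coordinate of $W$, we see that (3.1) holds provided $\lambda_{a,b}\le\kappa_m$ whenever $a+b\ge1$. To check this we use the standard moments
$$\mathbb E\,\omega^2=\frac1{d-1},\quad\mathbb E\,\omega^4=\frac3{d^2-1}\quad(\mathbb K=\mathbb R),\qquad\mathbb E|\omega|^4=\frac2{d(d-1)}\quad(\mathbb K=\mathbb C).$$

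*Fermionic Gaussian, Slater and zero-mean states.* Here $\tau=0$, so each $\lambda_{a,b}$ is either zero or $(-1)^j\,\mathbb E|\omega|^{2j}$ with $j\ge1$. All these numbers are at most $\mathbb E|\omega|^4=\kappa_m$.

*Bosonic Gaussian states.* Here $\tau=-1/m$ and $\omega$ is real, so the eigenvalues are $\lambda_\ell=\mathbb E(\tau+\mathrm is\omega)^\ell$. We have $\mathbb E(s\omega)^2=(m+1)/m^2$ and $\mathbb E(s\omega)^4=3(m^2-1)/m^4$. Therefore
$$\lambda_1=\lambda_2=-\frac1m,\qquad\lambda_3=\frac{-1+3(m+1)}{m^3}=\kappa_m.$$
For $\ell\ge4$, since $|\tau+\mathrm is\omega|\le1$,
$$\lambda_\ell\le\mathbb E\big(\tau^2+s^2\omega^2\big)^2=\frac{1+2(m+1)+3(m^2-1)}{m^4}=\kappa_m.$$

*Coherent states.* In this case we compute $\langle w,Sw\rangle$ directly. The group $G_m$ contains all scalar phases on $\mathbf 1^\perp$, so $V_m$ is the Fock space over $\mathbf 1\otimes\mathbb C^n$. Hence $V_m\otimes V_1$ is the Fock space over $\operatorname{span}\{\mathbf 1,x\}\otimes\mathbb C^n$, where now $\mathbf 1\in\mathbb C^{m+1}$. Write $w=\sum_\ell w_\ell$, where $w_\ell$ has $\ell$ bosons in the modes $x\otimes\mathbb C^n$. Then $w_0=P_{m+1}w$. The transposition $\sigma$ fixes $\mathbf 1$ and sends $x$ to $\tau x$ plus a vector orthogonal to both $\mathbf 1$ and $x$. So
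$$\langle w,Sw\rangle=\sum_\ell\tau^\ell\|w_\ell\|^2,$$
and (3.1) holds with $\kappa_m=\tau^2=1/m^2$. ∎

### 4.3 The algorithm

In each round, the tester measures the projector $\Pi=\sum_\eta P_k^\eta$ on $k$ fresh copies. The round rejects if the outcome is $I-\Pi$. The tester then applies the threshold test of Lemma 2.3 to the number of rejecting rounds.

*Proof of Theorem 1.2.* Let $\varepsilon=\operatorname{dist}(\psi,\mathcal C)$. By Lemma 4.2, the range of $\Pi$ contains $\phi^{\otimes k}$ for every $\phi\in\mathcal C$. Hence
$$1-q(\psi)\ge(1-\varepsilon^2)^k\ge1-k\varepsilon^2.$$
By Lemmas 4.1 and 4.2 and Proposition 4.4, Theorem 3.4 applies for each $\eta$. Since the sectors $V_1^\eta$ are orthogonal,
$$1-q(\psi)=\sum_\eta p_k^\eta\le(1-\alpha\varepsilon^2)\sum_\eta p_{k-1}^\eta\le(1-\alpha\varepsilon^2)\sum_\eta p_1^\eta\le1-\alpha\varepsilon^2.$$
This proves (1.1). Finally, apply Lemma 2.3 with $q_1=k\varepsilon_1^2$ and $q_2=\alpha\varepsilon_2^2$. Then $\sqrt{q_2}-\sqrt{q_1}=\sqrt\alpha\,(\varepsilon_2-\beta\varepsilon_1)$, so it suffices to take
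$$t=k\left\lceil\frac{2\ln(1/\delta)}{\alpha(\varepsilon_2-\beta\varepsilon_1)^2}\right\rceil.\qquad∎$$

## 5 Lower bounds

### 5.1 Reduction to two states

**Lemma 5.1.** *The bound of Theorem 1.3 holds for any nonempty class $\mathcal C$ that admits a state $X$ with $\operatorname{dist}(X,\mathcal C)\ge1/\sqrt2$.*

*Proof.* Put $\theta_i=\arcsin\varepsilon_i\le\pi/4$. By continuity, some state $\psi_2$ has distance exactly $\varepsilon_2$ from $\mathcal C$. Choosing a nearly closest $\phi\in\mathcal C$, we can write, up to a phase,
$$\psi_2=\cos\theta\,\phi+\sin\theta\,\phi^\perp,\qquad\theta_2\le\theta\le2\theta_2-\theta_1,$$
where $\phi^\perp$ is a state orthogonal to $\phi$. Let $\psi_1=\cos\theta_1\,\phi+\sin\theta_1\,\phi^\perp$. Then $\operatorname{dist}(\psi_1,\mathcal C)\le\varepsilon_1$, and
$$\operatorname{dist}(\psi_1,\psi_2)=\sin(\theta-\theta_1)\le2(\theta_2-\theta_1)\le2\sqrt2\,(\varepsilon_2-\varepsilon_1).$$
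A tester's acceptance probabilities on these two states differ by at least $1/3$. Therefore
$$\tfrac19\le\operatorname{dist}(\psi_1^{\otimes t},\psi_2^{\otimes t})^2\le t\operatorname{dist}(\psi_1,\psi_2)^2\le8t(\varepsilon_2-\varepsilon_1)^2.\qquad∎$$

### 5.2 Hard instances

*Proof of Theorem 1.3.* By Lemma 5.1, it is enough to find a state $X$ with $|\langle X,\phi\rangle|^2\le1/2$ for every Gaussian $\phi$. The same $X$ then serves for the subclasses.

*Fermions.* Let $\phi_J$ be the amplitude of $\phi$ on the occupation basis state $|J\rangle$. By Fact 2.1, the coefficient of $|\{1\}\rangle\otimes|\{2,3,4\}\rangle$ in $\Lambda\phi^{\otimes2}$ vanishes. This says that
$$\phi_{12}\phi_{34}=\pm\phi_\emptyset\phi_{1234}\pm\phi_{13}\phi_{24}\pm\phi_{14}\phi_{23}.$$
By the AM–GM inequality, $2|\phi_{12}\phi_{34}|\le1-|\phi_{12}|^2-|\phi_{34}|^2$, so $|\phi_{12}|+|\phi_{34}|\le1$. Take $X=(|\{1,2\}\rangle+|\{3,4\}\rangle)/\sqrt2$.

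*Bosons.* The Wigner function of a Gaussian state is positive, and its value at the origin is a positive multiple of $\langle(-1)^N\rangle$ [Roy77]. So less than half of the weight of $\phi$ lies in the odd sector. Take $X$ to be any one-boson state. ∎
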